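# THE GOLDFARB–HAO MAXIMUM FLOW SIMPLEX ALGORITHM TAKES $nm-\frac23m^{3/2}+O(n^2)$ PIVOTS IN THE WORST CASE

Claude

*Autonomous unpublished manuscript*

Goldfarb and Hao showed that $nm$ primal simplex pivots suffice for a maximum flow problem with $n$ nodes and $m$ arcs if the entering arc is always a candidate closest to the source. We prove that, on networks without parallel arcs, the worst case over all initial trees and tie-breaking choices is $nm-\frac23m^{3/2}+O(n^2)$ pivots. Hence, when $m/n\to\infty$ and $m/n^2\to0$, their bound cannot be improved by any constant factor. We also show that for $m\ge2n$ every rule satisfying their condition for nondecreasing labels needs $\Omega(nm)$ pivots in the worst case from a breadth-first tree. If the entering arc may be one level farther from the source than a closest candidate, a run can be exponentially long.

*Key words:* Simplex method, maximum flow, pivot rule, distance label, lower bound.

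## 1. Introduction

The first strongly polynomial primal simplex algorithm for the maximum flow problem is due to Goldfarb and Hao [7]. It labels each node with its distance from the source, in a graph where basic arcs can be traversed in both directions, and it brings into the basis a candidate of smallest label. We call this the *closest-arc rule*. It needs at most $nm$ pivots and $O(n^2m)$ time. Goldberg, Grigoriadis and Tarjan [5] reduced the time to $O(nm\log n)$. Variants are studied in [8], and dual simplex algorithms that use such labels and need at most $2nm$ pivots appear in [1, 6].

The rule is a simplex counterpart of the shortest augmenting path methods of Dinic [2] and Edmonds and Karp [3], for which bad examples have long been known. Zadeh [9, 10] forced $\Omega(n^3)$ augmentations by sending flow back and forth across a dense bipartite graph; see also Galil [4]. These examples are the closest earlier work that we know of. They cannot tell us the true worst case of the closest-arc rule, because a shortest augmenting path method never makes more than $nm/2$ augmentations (see Section 7). Goldfarb and Hao remark that their count can be lowered somewhat, but do not determine by how much.

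Our main purpose is to settle this. For networks without parallel arcs, we show that the largest number of pivots, over all initial trees and tie-breaking choices, is
$$nm-\tfrac23m^{3/2}+O(n^2).$$
This gives the worst case asymptotically whenever $m/n\to\infty$. It equals $(1-o(1))nm$ if also $m=o(n^2)$, and $n^3/3+O(n^2)$ at the highest density. The value $(1-o(1))nm$ is attained even when ties are broken by least index, for a suitable numbering. The pivots counted are nondegenerate, their leaving arcs are unique, and the capacities are polynomially bounded integers.

We keep Zadeh's idea of reversing many small arcs in every phase. What is new is that the arcs of an essentially arbitrary graph can be reversed at a cost of only one node per phase, and that the nodes spent can be taken from that same graph.

Two further results show how far the method of [7] can be pushed with other rules. First, for $m\ge 2n$, every rule that satisfies the condition of [7] for nondecreasing labels needs $\Omega(nm)$ pivots in the worst case when started from a breadth-first tree. This holds even if the rule knows all the capacities and has unlimited computing time. Second, the *admissible* rules of [7] need not be polynomial. A run can contain $2^{n/4}-2$ admissible pivots, each with an entering arc whose label is at most one above the minimum.

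Section 2 fixes the terminology. The main construction is in Section 3, and the worst case is determined in Section 4. The two further results are proved in Sections 5 and 6. Section 7 contains closing remarks.

## 2. Preliminaries

An *$(n,m)$-network* is a connected directed graph with at most $n$ nodes and at most $m$ arcs, positive capacities, a source $s$ and a sink $t$. Loops and parallel arcs are excluded, but $(u,v)$ and $(v,u)$ may both be present. We assume $m\le n(n-1)$. An arc is *empty* if its flow is zero and *full* if its flow equals its capacity.

Apart from the return arc $(t,s)$, which we ignore, a basis consists of two disjoint trees $S\ni s$ and $Z\ni t$ that cover the nodes. Each nonbasic arc is empty or full. The *depth* of a node of $S$ is the number of arcs on its tree path from $s$.

Each arc $(u,v)$ has a *forward edge* $u\to v$ and a *backward edge* $v\to u$. An edge is *open* if it has positive residual capacity or its arc is basic. The *label* $d(v)$ is the length of a shortest path of open edges from $s$ to $v$. A *candidate* is an open edge $u\to v$ with $u\in S$ and $v\in Z$. Its label is $\min\{d(u),d(v)\}$.

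A pivot selects a candidate, called the *in-edge*, whose arc is the *in-arc*. The in-edge and the two trees determine a path from $s$ to $t$, the *pivot path*. As much flow as possible is sent along this path, and an arc that blocks it becomes nonbasic. This is the *out-arc*. If the out-arc is the in-arc, the trees do not change and we call the pivot a *flip*.

Algorithm 1 of [7] starts with the zero flow and any basis, and always selects a *closest* candidate, meaning one of smallest label. Let $P(n,m)$ be the largest number of pivots in any run of this algorithm on an $(n,m)$-network. We quote one result, which also implies $P(n,m)\le nm$.

**Property 1** ([7, Lemmas 1–4]). *Under the closest-arc rule, node labels never decrease. If an arc is the in-arc on two pivots, its label is strictly larger on the later one.*

Call a basis *exact* if the depth of every node of $S$ equals its label. The next lemma lets us follow a run without computing labels in $Z$.

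**Lemma 1.** *Suppose that the basis is exact, and let $k$ be the least depth of the tail of a candidate.*

(a) *Every node of $Z$ has label at least $k+1$. The closest candidates are those whose tails have depth $k$.*

(b) *A pivot on such a candidate decreases no label. Afterwards, depth equals label for every node that has stayed in $S$, and for the head of the in-edge if it has joined $S$.*

**Proof.** An open path from $s$ enters $Z$ through a candidate, which gives (a). The only edge that the pivot can open is the reverse of the in-edge. It leads from a larger label to a smaller one, so no label decreases. On the other hand, depth is always an upper bound on the label. Nodes that stay in $S$ keep their depths, and the head of the in-edge can join $S$ only at depth $k+1$. This gives (b). $\square$

## 3. A network whose arcs enter once for each label

Fix integers $5\le\omega\le N$. The network has $N+11$ nodes:
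$$p_0=s,\ p_1,\dots,p_N,\qquad h_0,\dots,h_3,\qquad g_0,\dots,g_3,\qquad z,\qquad t.$$
Subscripts of $h$ and $g$ are read modulo 4. We call the $h_c$ *hubs* and $p_\omega,\dots,p_N$ *workers*. Let $H$ be any set of arcs between workers that contains no arc $(p_i,p_{i+1})$. The following arcs have fixed capacities:

- the arcs of $H$, with capacity 1;
- the *hub arcs* $(h_c,v)$, for every hub $h_c$ and worker $v$, with capacity $2N$;
- the arcs $(v,z)$, for every worker $v$, with capacity $3N$.

The remaining arcs are *control arcs*:

- $(p_{i-1},p_i)$ and $(p_{i-1},h_i)$ for $1\le i\le N$;
- $(g_i,p_i)$ and $(p_i,t)$ for $3\le i\le N$;
- $(s,h_0)$, $(z,t)$ and the four arcs $(h_c,g_c)$.

There are no parallel arcs, and fewer than $9N$ arcs lie outside $H$.

We shall give a schedule of pivots and derive the capacities of the control arcs from it. A control arc is regarded as uncapacitated until the schedule names it as the out-arc. That pivot sends one unit, and the resulting flow on the arc is declared to be its capacity. A control arc that never leaves gets a capacity one greater than its flow at the end of the schedule. A control arc is *fresh* if it has been nonbasic and empty since the start.

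The idea is as follows. The path $p_0,p_1,\dots$ in $S$ grows by one node per phase. In phase $j$ the workers are lifted, one at a time, from depth $j$ to depth $j+1$. Each passes through $Z$, where it draws flow over $H$ from the workers not yet lifted. The next phase lifts them in the opposite order, so this flow is sent back. Once the path reaches the workers, it absorbs one of them per phase.

**Definition 1.** For $2\le j\le N-2$, call the workers $p_i$ with $i\ge j+3$ *active*. A basic solution is in *state $j$* if the following hold.

(i) $S$ consists of the path $p_0,\dots,p_j$, the paths $p_{i-1},h_i,g_i$ for $i=j-1,j$, and the arcs $(h_{j-1},v)$ for active $v$.

(ii) $Z$ consists of $(z,t)$, the arcs $(p_i,t)$ for all $i>j$ such that $p_i$ is not active, and the paths $h_i,g_i,p_i$ for $i=j+1,j+2$.

(iii) For each active $v$, the arcs $(h_j,v)$ and $(h_{j+1},v)$ are empty, and $(h_{j+2},v)$ and $(v,z)$ are full.

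**Schedule.**

*Start.* The flow is zero. The tree $S$ is the union of the paths
$$s,p_1,p_2;\qquad s,h_0,g_0;\qquad s,h_1,g_1;\qquad p_1,h_2,g_2.$$
The tree $Z$ consists of $(z,t)$, all arcs $(v,z)$, the arcs $(p_i,t)$ for $3\le i<\omega$, and the path $h_3,g_3,p_3$.

*Phase 1.* Flip $(h_0,v)$ for every worker $v$. Then, for every worker $v$, let $(h_1,v)$ enter and $(v,z)$ leave. Finally let $(g_0,p_4)$ enter and $(s,h_0)$ leave.

*Phase $j$, for $j=2,\dots,N-3$.*

*Step 1.* If $p_{j+3}$ is a worker, let $(p_{j+3},t)$ enter and $(h_{j-1},p_{j+3})$ leave.

*Step 2.* Take the workers $p_i$ with $i\ge j+4$, in increasing order of $i$ if $j$ is even and in decreasing order if $j$ is odd. *Lift* each such worker $v$ as follows.

- (a) Let $(h_{j+2},v)$ enter by its backward edge, and let $(h_{j-1},v)$ leave.
- (b) Flip every arc of $H$ that has an open edge into $v$ from a worker still to be lifted in this phase.
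- (c) Let $(h_j,v)$ enter and $(h_{j+2},v)$ leave.

*Step 3.* Let $(p_j,h_{j+1})$ enter and $(g_{j+1},p_{j+1})$ leave.

*Step 4.* Let $(p_j,p_{j+1})$ enter and $(p_{j+1},t)$ leave.

*Step 5.* Let $(g_{j-1},p_{j+3})$ enter and $(p_{j-2},h_{j-1})$ leave.

*Clearing.* In phase $j\ge2$, call a node of $S$ *shallow* if its depth is less than $j$. Before each pivot listed above, and for as long as some candidate has a shallow tail, pivot on a candidate whose tail has least depth.

**Lemma 2.** *The schedule is a sequence of nondegenerate simplex pivots, each with a unique blocking arc. Every clearing pivot is a flip, and phase $j$ ends in state $j+1$.*

**Proof.** We first ignore the capacities of control arcs that have not yet left, and justify this at the end.

In phase 1, the flip of $(h_0,v)$ puts $2N<3N$ units on $(v,z)$. The pivot on $(h_1,v)$ then fills $(v,z)$ with $N<2N$ more. The last pivot path contains only control arcs. The result is state 2.

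Now let phase $j$ begin in state $j$. The fresh arcs are $(p_{i-1},p_i)$ and $(p_{i-1},h_i)$ for $i>j$, the arcs $(g_i,p_i)$ for $i\ge j+3$, and the arcs $(p_i,t)$ for active $p_i$. They include every control arc that is to enter in this phase and every control arc incident to an active worker. Throughout the phase, the only possible shallow nodes are $p_0,\dots,p_{j-1}$ and $h_{j-1}$. Thus no fresh arc has a shallow tail.

Consider a worker $v$ whose control arcs are all fresh, with $(v,z)$ full, one hub arc full and two hub arcs empty. Let $\varepsilon$ be its net inflow over $H$, so that $|\varepsilon|<N$. By conservation, the flow $y$ on its fourth hub arc satisfies
$$y=N-\varepsilon,\qquad 0<y<2N. \tag{1}$$
This holds for any flows on $H$ that lie within their bounds.

In Step 1, the only arc of the pivot path that is not a control arc is $(h_{j-1},p_{j+3})$. By (1) it has positive residual capacity, so it leaves after a positive step.

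In Step 2(a), the pivot path contains control arcs and the two edges $h_{j-1}\to v\to h_{j+2}$. Their residual capacities are $2N-y$ and $2N$. Hence $(h_{j-1},v)$ leaves full, and $v$ becomes a leaf of $Z$. Again one hub arc of $v$ is full and two are empty.

In Step 2(b), the path contains control arcs, one arc of $H$, and the basic hub arcs at its two ends. By (1), neither hub arc reaches a bound, so the pivot is a flip.

In Step 2(c), the path contains control arcs and the edges $h_j\to v\to h_{j+2}$. Their residual capacities are $2N$ and the current value of $y$. Hence $(h_{j+2},v)$ leaves empty, and $v$ becomes a child of $h_j$.

The paths in Steps 3–5 consist of control arcs that have not left, and each contains the named out-arc.

Next consider a clearing pivot. Its in-arc is not fresh, so its capacity has already been fixed. The part of the path in $S$ consists of basic control arcs. So does the part in $Z$, unless the in-edge ends at the worker $v$ being lifted. In that case the in-arc belongs to $H$, because the control arcs of $v$ are fresh and $(h_{j-1},v)$ is full. By (1), the basic hub arc of $v$ does not block.

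So every clearing pivot is a flip. It removes one candidate and creates none, and therefore clearing terminates. Clearing never flips a hub arc of a worker of index at least $j+4$, nor an arc $(v,z)$. Since $h_{j-1}=h_{j+3}$, the steps lead to state $j+1$.

Finally, in every basis of the schedule, each basic control arc points away from $s$ if it is in $S$ and toward $t$ if it is in $Z$. Fresh arcs enter by their forward edges. Hence the flow on a control arc does not decrease until the arc has left. With the capacities we assigned, it therefore blocks on the pivot that names it as out-arc, and on no earlier pivot. $\square$

**Lemma 3.** *Every pivot of the schedule selects a closest candidate.*

**Proof.** Each in-edge has a tail of least depth among the candidates. In phase 1, no candidate leaves $s$, and every in-edge but the last has a tail of depth 1. When the last one enters, from depth 2, no candidate leaves $p_1$, $h_0$ or $h_1$. In phase $j\ge2$, every in-edge of Steps 1–5 has a tail of depth $j$, and clearing has removed all candidates with shallower tails.

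By Lemma 1 it suffices to show that the bases are exact. The first one is exact, because open edges from $s$ lead only to $p_1,h_0,h_1$, and the only open edge into $g_2$ comes from $h_2$. Outside Step 3, no node other than the head of the in-edge joins $S$, so Lemma 1(b) applies.

In Step 3 the node $g_{j+1}$ also joins $S$, at depth $j+2$. Just before this pivot, an open edge into $g_{j+1}$ can come only from $h_{j+1}$, from $p_{j+1}$, or from some $p_i$ with $i\le j-3$. Clearing has excluded the last case. The first two nodes are in $Z$ and have labels at least $j+1$. Thus $d(g_{j+1})\ge j+2$, and the new basis is exact. $\square$

**Lemma 4.** *An arc of $H$ with ends $p_a$ and $p_b$, where $a<b$, is flipped in each phase $j$ with $3\le j\le a-4$.*

**Proof.** Both ends are lifted in phases $2,\dots,a-4$. During these phases the arc is nonbasic, and only Step 2(b) changes its flow. After any one of them, its edge from the end lifted second to the end lifted first is not open. The opposite edge is therefore open. If the next phase lifts both ends, it does so in the opposite order, and Step 2(b) flips the arc. $\square$

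**Lemma 5.** *The edges can be numbered so that phases $1,\dots,\omega-4$ are a run of the closest-arc rule with ties broken by least index.*

**Proof.** Number the edges in five consecutive groups:

1. both edges of each arc of $H$;
2. the forward edges of the hub arcs, beginning with those out of $h_0$;
3. the backward edges of the hub arcs, those into $h_c$ being in the lifting order of the phases $j\equiv c-2 \pmod 4$;
4. the forward edges of $(g_0,p_4)$ and of the in-arcs of Steps 3–5, in the order of the schedule;
5. all other edges.

Wherever the schedule leaves the order of pivots free, use this numbering. In phase 1, the edges of group 2 are selected as scheduled. Groups 1–3 then contain no candidate, so $(g_0,p_4)$ is selected.

For $2\le j\le\omega-4$, Step 1 does nothing. After clearing, the closest candidates are those with tails of depth $j$.

While a worker $v$ is in $Z$, the closest candidates of group 1 are those of Step 2(b), and the only candidate of group 2 is $h_j\to v$. While no worker is in $Z$, groups 1 and 2 contain no candidate. The closest candidates of group 3 then lead from the unlifted workers to $h_{j+2}$. So Step 2 is followed.

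Once all workers are lifted, groups 1–3 contain no closest candidate. An arc of group 4 that entered earlier is now basic, or is full, or has its head in $S$. Its forward edge is thus not a candidate, and Steps 3–5 are followed as well. $\square$

## 4. The worst case of the closest-arc rule

**Theorem 1.** (a) *For all $m\le n(n-1)$,*
$$nm-\tfrac23m^{3/2}-50n^2\ \le\ P(n,m)\ \le\ nm-\tfrac23m^{3/2}+\tfrac12m .$$

(b) *For some $(n,m)$-network, initial basis and numbering of the edges, the closest-arc rule with ties broken by least index makes at least $nm-m^{3/2}-50n^2$ pivots.*

*Both lower bounds hold with integer capacities of size $O(n^5)$, counting only nondegenerate pivots with a unique blocking arc.*

**Proof.** For the upper bound we carry out the count suggested after Theorem 1 of [7]. Just before the last pivot a candidate exists, so all labels are finite, and the values they take are consecutive integers. Order the nodes by these labels. A node that is followed by $r$ others then has label at most $n-1-r$.

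Assign to each arc the number $r$ of nodes that follow its earlier end. By Property 1, the arc enters at most $n-r$ times. At most $r(r+1)$ arcs are assigned a number not exceeding $r$. If the arcs are sorted by their numbers, the $k$th therefore has $r(r+1)\ge k$, and so $r\ge\sqrt k-\frac12$. Consequently
$$P(n,m)\le\sum_{k=1}^m\Bigl(n-\sqrt k+\tfrac12\Bigr)\le nm-\tfrac23m^{3/2}+\tfrac12m .$$

The lower bounds are trivial for $m\le50n$. Otherwise put
$$N=n-11,\qquad m'=\min\{m-9n,\ (N-5)^2\},\qquad \omega=N-\lceil\sqrt{m'}\,\rceil .$$
Then $\omega\ge5$ and $m'\ge m-31n$.

For each $r\ge1$, there are $2r-1$ permitted arcs whose end of smaller index is $p_{N-r}$. Let $H$ consist of the first $m'$ of these in order of increasing $r$. The $k$th has $r=\lceil\sqrt k\,\rceil$, so its ends are workers. The resulting network has $n$ nodes and at most $m$ arcs.

By Lemmas 2–4, the closest-arc rule can make at least
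$$\sum_{k=1}^{m'}\bigl(N-\lceil\sqrt k\,\rceil-6\bigr)\ \ge\ \sum_{k=1}^{m'}\bigl(n-18-\sqrt k\bigr)\ \ge\ \sum_{k=1}^{m}\bigl(n-\sqrt k\bigr)-31n^2-18m$$
flips. Since $\sum_{k\le m}\sqrt k\le\frac23m^{3/2}+\sqrt m$, part (a) follows.

For (b), every arc of $H$ is flipped in each of the phases $3,\dots,\omega-4$. By Lemma 5, the least-index run therefore makes at least
$$m'(\omega-6)\ \ge\ m'(n-\sqrt m)-18m\ \ge\ nm-m^{3/2}-50n^2$$
pivots.

It remains to bound the capacities, which are clearly integers. The schedule has at most $nm$ pivots. Each sends at most $2N$ units, unless it flips a control arc. A control arc leaves full, and the only ones whose tails can later be in $Z$ after a completed phase are the arcs $(g_i,p_i)$. Inspection of Steps 3–5 shows that only these can be flipped, each at most once and by its backward edge.

The path of such a flip contains no arc $(h_c,g_c)$. The flow on $(h_c,g_c)$ thus never exceeds $2Nnm$. As this is the only arc into $g_c$, the capacity of each $(g_i,p_i)$ that leaves is at most $2Nnm$. The total amount sent is therefore at most $(N+1)\,2Nnm=O(n^5)$, and no control capacity exceeds this amount by more than one. $\square$

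**Corollary 1.** *If $m/n\to\infty$ and $m/n^2\to0$, then $P(n,m)=(1-o(1))nm$. The same value is attained with least-index tie-breaking for a suitable numbering. Moreover, $P(n,n(n-1))=n^3/3+O(n^2)$.* $\square$

## 5. A lower bound for all monotone rules

Theorem 1 uses unfavorable tie-breaking. We now show that from the breadth-first start suggested in [7], no choice of pivots within the framework of that paper gains more than a constant factor.

**Definition 2.** A pivot with in-edge $u\to v$ is *admissible* if $d(v)=d(u)+1$, and *monotone* if $d(v)\ge d(u)-1$.

The first term is from [7]. The second names the hypothesis of [7, Lemma 1], under which labels do not decrease. All three algorithms of [7] make only admissible pivots, and admissible pivots are monotone.

The following network is modelled on the examples in [9, 10]. Let $q,k\ge2$. Take a *source path* from $u_0=s$ through $u_1,u_2,\dots$ to $u_{6(q-1)}$, and a *sink path* from $w_{6(q-1)}$ down to $w_0=t$. Add nodes $a,b$ and $a_i,b_i$ for $1\le i\le k$, all arcs $(a,a_i)$ and $(b_i,b)$, and the $k^2$ *unit arcs* $(a_i,b_j)$ of capacity 1.

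Write $o_l=a$ for even $l$ and $o_l=b$ for odd $l$. For $0\le l<q$, add
$$\sigma_l=(u_{6l},o_l),\qquad \tau_l=(o_{l+1},w_{6l}).$$
Both have capacity $k^2-1$ if $l=0$, and $k^2-2$ otherwise. All remaining arcs have capacity $qk^2$. They are never full, since the network is acyclic and every flow has value less than $qk^2$.

Suppose that a flow $x$ of value $\lambda$ fills the $\sigma_l$ in order of $l$, and likewise the $\tau_l$. Then $x_{\sigma_l}=x_{\tau_l}$ for all $l$, and the total flow on the unit arcs is
$$y=\sum_l(-1)^l x_{\sigma_l}. \tag{2}$$
As $\lambda$ grows, $y$ rises from 0 to $k^2-1$ and then oscillates between 1 and $k^2-1$. Such flows therefore exist until all the $\sigma_l$ are full, and the maximum flow value is $\lambda^*=q(k^2-2)+1$.

By a *breadth-first start* we mean the zero flow, with $Z=\{t\}$ and $S$ a tree of shortest directed paths from $s$ in the network without $t$.

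Call an arc *spent* if it is nonbasic and full. Let $i$ and $i'$ be the least indices for which $\sigma_i$ and $\tau_{i'}$ are not spent. For $l\ge1$, let $e_l=(w_{6l-5},w_{6l-6})$.

**Lemma 6.** *In a sequence of monotone pivots from a breadth-first start, the following hold as long as $\lambda<\lambda^*$.*

(a) *For $l>i$, the arc $\sigma_l$ is nonbasic and empty.*

(b) *For $l>i'$, the arc $e_l$ is nonbasic and empty, while $\tau_l$ and the five arcs from $w_{6l}$ to $w_{6l-5}$ are basic and empty.*

*Moreover, none of these arcs, and no spent $\sigma_l$ or $\tau_l$, lies on the next pivot path.*

**Proof.** In the original network, $a$ is at distance 1 from $s$, $b$ is at distance 4, and each $w_{6l}$ is at distance at most 5. A path through $\sigma_l$ or $e_l$, with $l\ge1$, has length at least 7. So (a) and (b) hold at the start, with $i=i'=0$.

The source path stays in $S$, since pivot paths traverse its arcs only forward and never fill them. Hence a spent $\sigma_l$ never re-enters. If $\tau_l$ is spent, the arcs from $w_{6l}$ to $t$ carry positive flow and are basic. Then $w_{6l}\in Z$, so $\tau_l$ cannot re-enter either. In particular, $i$ and $i'$ never decrease.

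Assume (a) and (b) before a pivot. Then (2) applies. Some unit arc is not full, so $d(b)\le d(a)+3$. Either some unit arc carries flow, or the flow is zero and $d(a)=1$. In both cases $d(a)\le d(b)+3$.

Let $l>i$. An open path from $s$ cannot leave the source path before $u_{6i}$, and cannot rejoin it beyond $u_{6i}$. Thus the tail of $\sigma_l$ has label $6l\ge6i+6$. Its head has label at most $d(o_i)+3\le6i+4$. So a pivot on $\sigma_l$ is not monotone.

Let $l>i'$, and put $\mu=\min\{d(a),d(b)\}$. An open path can enter the set $\{w_{6l},\dots,w_{6l-5}\}$ only at $w_{6l}$, and must first pass through $a$ or $b$. Thus the tail of $e_l$ has label at least $\mu+6$. Since $\tau_{l-1}$ is not spent, its head has label at most $\mu+4$. So a pivot on $e_l$ is not monotone.

The basic arcs in (b) form pendant paths of the trees. Beyond their points of attachment, these paths meet no nonbasic arcs other than the $e_l$ just excluded. The pivot path therefore avoids them, and (a) and (b) are preserved. $\square$

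**Theorem 2.** *For $2n\le m\le n(n-1)$ there is an $(n,m)$-network on which every sequence of monotone pivots from a breadth-first start to a maximum flow contains $\Omega(nm)$ nondegenerate pivots. Their pivot paths have total length $\Omega(n^2m)$. If $m/n\to\infty$ and $m/n^2\to0$, the number of these pivots can be made at least $(\frac1{12}-o(1))nm$.*

**Proof.** By Lemma 6, a pivot that sends $\theta>0$ units changes the flow on $\sigma_i$ and on no other $\sigma_l$, and (2) holds before and after it. So $y$ changes by $\pm\theta$. The pivot path must then contain a unit arc, which gives $\theta\le1$. Hence there are at least $\lambda^*$ nondegenerate pivots. For each $l$, at least $k^2-2$ of them use $\sigma_l$ and have paths of length at least $6l$.

The network has $12q+2k-8$ nodes and $14q+2k+k^2-12$ arcs. For the first two assertions, take $q=\lfloor n/24\rfloor$ and $k=\lfloor\sqrt m/4\rfloor$ with $n$ large. For the last, take $k=\lfloor\sqrt{m-2n}\rfloor$ and $q=\lfloor(n-2k)/12\rfloor$. $\square$

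In particular, the $O(n^2m)$ time bound of [7] is tight for implementations that update the flow arc by arc along the pivot path.

## 6. Relaxing the closest-arc rule by one level

Algorithm 3 of [7] accepts any admissible candidate of label at most $d(v')-1$, where $v'$ is the end of the previous out-arc that lies in $Z$. It needs at most $2nm$ pivots. We show that replacing $d(v')-1$ by $d(v')$ permits exponentially long runs.

We use the nested structure of Zadeh's example [11], whose conversion to a maximum flow problem is mentioned in [7]. We subdivide its tight arcs, much as in the usual reduction to a transportation problem, so that all pivots take place between two fixed levels.

Let $G_0$ be a single arc $(s_0,t_0)$. For $1\le i\le k$, obtain $G_i$ from $G_{i-1}$ by adding nodes $s_i,a_i,b_i,t_i$, the arcs $(s_i,a_i)$ and $(b_i,t_i)$, and the arcs
$$\alpha_i=(a_i,s_{i-1}),\quad \beta_i=(s_i,t_{i-1}),\quad \gamma_i=(t_{i-1},b_i),\quad \eta_i=(s_{i-1},t_i).$$
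The capacities of $\alpha_i$ and $\gamma_i$ are $2^i$ and $2^i+1$. All other capacities are $2^{k+2}$.

For $0\le\lambda\le2^{i+1}$, we define a flow $x_i(\lambda)$ of value $\lambda$ from $s_i$ to $t_i$. The flow $x_0(\lambda)$ puts $\lambda$ on the only arc. For $i\ge1$, the flow $x_i(\lambda)$ puts

- $\min\{\lambda,2^i\}$ on $(s_i,a_i)$ and $\alpha_i$, and the rest of $\lambda$ on $\beta_i$;
- $\min\{\lambda,2^i+1\}$ on $\gamma_i$ and $(b_i,t_i)$, and the rest of $\lambda$ on $\eta_i$;
- $x_{i-1}(\varphi_i(\lambda))$ on $G_{i-1}$, where $\varphi_i(\lambda)=\min\{\lambda,2^i\}-\max\{\lambda-2^i-1,0\}$.

Flow is conserved at $s_{i-1}$ and $t_{i-1}$ by the choice of $\varphi_i$. Call an arc *free* if it is neither empty nor full. Let $B_i=\{2,3,\dots,2^{i+1}-1\}$, so that $B_0$ is empty.

**Lemma 7.** *On each interval of $(0,2^{i+1}]\setminus B_i$, the free arcs of $x_i(\lambda)$ form a fixed spanning tree of $G_i$. At a point of $B_i$, the trees on the two sides differ by exchanging $\alpha_l$ with $\beta_l$, or $\gamma_l$ with $\eta_l$, for one $l$. The free arcs at that point are those common to the two trees.*

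**Proof.** We use induction, the case $i=0$ being clear. The function $\varphi_i$ rises from 0 to $2^i$, is constant on $[2^i,2^i+1]$, and then falls to 1 with slope $-1$. It crosses points of $B_{i-1}$ exactly at the points of $B_i\setminus\{2^i,2^i+1\}$.

The arcs $(s_i,a_i)$ and $(b_i,t_i)$ are free for all $\lambda>0$. The first is joined to $G_{i-1}$ by the free arc $\alpha_i$ when $\lambda<2^i$, and by the free arc $\beta_i$ when $\lambda>2^i$. At $2^i$ neither is free. The second is joined in the same way by $\gamma_i$ or $\eta_i$, with the change at $2^i+1$. Near these two points the tree in $G_{i-1}$ is constant, because $2^i\notin B_{i-1}$. $\square$

**Theorem 3.** *For $n=4k+4$ with $k\ge1$, there is a network with $n$ nodes and fewer than $3n$ arcs on which the simplex method, started from the zero flow and a suitable basis, can make $2^{n/4}-2$ consecutive admissible pivots. Each is nondegenerate and has a unique blocking arc. Each in-edge has label 1 and lies on a shortest open path from $s$ to $t$.*

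**Proof.** Let $L$ consist of the nodes $s_i,b_i$ of $G_k$, and $R$ of the nodes $t_i,a_i$. Add a source $s$ with an arc to every node of $L$, and a sink $t$ with an arc from every node of $R$. Give these arcs capacity $2^{k+2}$. There are now $10k+3$ arcs. Extend $x_k(\lambda)$ by sending $\lambda$ over $(s,s_k)$ and $(t_k,t)$, and add these two arcs to the trees of Lemma 7. The other new arcs remain nonbasic and empty.

On each interval of Lemma 7, the flow changes only along the path from $s$ to $t$ in the tree. An arc that becomes free to the right of a point of $B_k$ must lie on this path. So the free arcs at that point form a basis $(S,Z)$, and the new arc gives a candidate. Increasing $\lambda$ to the next point of $B_k$ is a nondegenerate pivot, at whose end exactly one arc blocks. At $\lambda=0$, use the first tree without $(s_0,t_0)$ as the basis. We obtain one pivot ending at each point of $B_k$, which makes $2^{k+1}-2$ pivots.

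Throughout, the nodes of $L$ have label 1. The nodes of $R$ have label 2, since they are not adjacent to $s$ and the arcs $(s_0,t_0)$, $(s_i,a_i)$ and $(b_i,t_i)$ are never full. Thus $d(t)=3$.

The arcs $(s_0,t_0)$, $\beta_l$ and $\eta_l$ are never full, so they enter by their forward edges. The arcs $\alpha_l$ and $\gamma_l$ are never empty when $\lambda>0$, so they enter by their backward edges. In every case the in-edge leads from $L$ to $R$. It is therefore admissible, has label 1, and lies on an open path of length 3 from $s$ to $t$. $\square$

A label of 1 exceeds that of a closest candidate by at most one. It is also at most $d(v')$, since $v'\ne s$. Thus both Algorithm 1 and Algorithm 3 of [7] admit exponentially long runs once their label conditions are relaxed by one.

## 7. Some observations

Corollary 1 separates the closest-arc rule from the shortest augmenting path method. In the latter, after an arc blocks a path it cannot block again until it has been traversed in the opposite direction. By then the length of a shortest augmenting path has grown by at least two [3]. So that method makes at most $nm/2$ augmentations. When $m/n\to\infty$ and $m/n^2\to0$, the simplex rule can make asymptotically twice as many, even if degenerate pivots are not counted.

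The error term of Theorem 1 leaves the leading constant undetermined when $m=O(n)$, although Theorem 2 gives the right order for $m\ge2n$. We have also not determined how much the best tie-breaking can save. From a breadth-first start, and in the range of Corollary 1, its worst case lies between $(\frac1{12}-o(1))nm$ and $nm$. Finally, Theorem 2 depends on the breadth-first start, and we do not know whether it holds when the rule may choose its initial tree freely.

## References

[1] R.D. Armstrong, W. Chen, D. Goldfarb and Z. Jin, "Strongly polynomial dual simplex methods for the maximum flow problem," *Mathematical Programming* 80 (1998) 17–33.

[2] E.A. Dinic, "Algorithm for solution of a problem of maximum flow in networks with power estimation," *Soviet Mathematics Doklady* 11 (1970) 1277–1280.

[3] J. Edmonds and R.M. Karp, "Theoretical improvements in algorithmic efficiency for network flow problems," *Journal of the ACM* 19 (1972) 248–264.

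[4] Z. Galil, "On the theoretical efficiency of various network flow algorithms," *Theoretical Computer Science* 14 (1981) 103–111.

[5] A.V. Goldberg, M.D. Grigoriadis and R.E. Tarjan, "Use of dynamic trees in a network simplex algorithm for the maximum flow problem," *Mathematical Programming* 50 (1991) 277–290.

[6] D. Goldfarb and W. Chen, "On strongly polynomial dual simplex algorithms for the maximum flow problem," *Mathematical Programming* 78 (1997) 159–168.

[7] D. Goldfarb and J. Hao, "A primal simplex algorithm that solves the maximum flow problem in at most $nm$ pivots and $O(n^2m)$ time," *Mathematical Programming* 47 (1990) 353–365.

[8] D. Goldfarb and J. Hao, "On strongly polynomial variants of the network simplex algorithm for the maximum flow problem," *Operations Research Letters* 10 (1991) 383–387.

[9] N. Zadeh, "Theoretical efficiency of the Edmonds–Karp algorithm for computing maximal flows," *Journal of the ACM* 19 (1972) 184–192.

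[10] N. Zadeh, "More pathological examples for network flow problems," *Mathematical Programming* 5 (1973) 217–224.

[11] N. Zadeh, "A bad network problem for the simplex method and other minimum cost flow algorithms," *Mathematical Programming* 5 (1973) 255–266.
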